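# The Cost of Reusing a Scan Order in Non-Convex Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Meng and De Sa showed that shuffle-once SGD with bounded iterates finds an $\epsilon$-stationary point of a smooth sum of $n$ functions on $\mathbb R^d$ in $\tilde O(\sqrt{nd}\,\epsilon^{-3})$ steps, against $\tilde O(\sqrt n\,\epsilon^{-3})$ for random reshuffling. We prove that at high accuracy, for $d\le n$, the extra factor is real and no fixed order removes it. More generally, we study SGD that changes its order fewer than $r$ times. With smoothness, gradient error and initial gap normalized to one, its worst-case complexity is
$$\epsilon^{-3}\Big(\sqrt{\min\{n,d\}}+\min\{1,\tfrac1{r\epsilon}\}\sqrt{n\min\{n,H\}}\Big),\qquad H=d\log\big(2+\tfrac1{r\epsilon}\big),$$
up to a factor $O(\sqrt{\log n})$, and up to a constant if $r\le1/\epsilon$ or $d\ge n$. The lower bound assumes $\epsilon\lesssim n^{-5}$, $d\ge6$ and $H\gtrsim\log n$. It holds on a single instance for all data-dependent orders, all step sizes in $[0,2]$ that are constant within epochs, and all averages of iterates. The instance makes SGD record its own scan order and then travel to a region where that order is bad.

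## 1 Introduction

For a finite sum $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$, permutation-based stochastic gradient descent (SGD) performs the updates
$$w_{t+1}=w_t-\alpha_t\nabla f_{i_t}(w_t),\tag{1}$$
where each epoch of $n$ steps visits every example once, in some *scan order*.

Lu et al. (2022a) analyze (1) through sums of consecutive gradient errors. Under random reshuffling these sums have size about $\sqrt n$. If one shuffle is reused, the iterates depend on it. Their proof then takes a union bound over a net of the parameter space and obtains $\sqrt{nd}$, times a logarithmic factor (their Proposition 2).

One might hope to remove this loss by a better proof, or by optimizing the order instead of drawing it at random. At high accuracy, neither is possible. Informally, *the longer an order is kept, the more regions SGD can reach, and a smooth loss can steer it to the one where the order is worst.* We make three contributions.

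- We prove a lower bound for SGD with a limited number of order changes. It allows arbitrary epoch-wise step sizes up to $2/L$, where $L$ is the smoothness constant. It requires accuracy polynomially small in $n$ and a mild condition on the dimension (Section 3).
- In that regime, we show that shuffle once is worst-case optimal among fixed orders, and we determine its complexity, including the logarithm from the net. We also find how many shuffles are needed to match random reshuffling, and show that for $d\ge n$ no sequence of permutations improves on it by more than a constant factor (Section 4).
- We match the lower bound within $O(\sqrt{\log n})$ by changing the order only when the iterate has moved a prescribed distance (Section 5).

## 2 Related Work

**Upper bounds for scan orders.** Mishchenko et al. (2020) proved the $\sqrt n\,\epsilon^{-3}$ rate for random reshuffling. For shuffle once, the known leading terms are $\tilde O(\sqrt{nd}\,\epsilon^{-3})$ with bounded iterates and $O(n\epsilon^{-3})$ in general (Lu et al., 2022a; Koloskova et al., 2024).

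GraB (Lu et al., 2022b) builds on herding (Harvey & Samadi, 2014) and reorders in every epoch. Its leading term has no polynomial dependence on $n$, but carries a factor $\sqrt d$ under Euclidean smoothness. Carrell et al. (2025) reduce the dimension dependence for approximately low-rank gradients.

**Lower bounds for scan orders.** Safran & Shamir (2020) and Rajput et al. (2020) treat random orders on strongly convex problems. The closest results to ours are those of Rajput et al. (2022) and Cha et al. (2023), which allow arbitrary permutations. They concern strongly convex or Polyak-Łojasiewicz objectives with a constant step size, and they do not grow with the dimension or count order changes.

Cha et al. ask whether GraB's dimension factor can be removed. Proposition 3 answers the non-convex analogue negatively. The survey of Emmanouilidis (2027) lists the lower bound for random reshuffling on smooth non-convex sums as open, and notes that bounds for epoch-dependent step sizes are mostly unavailable.

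**Computation by gradient steps.** Gradient methods can simulate programs (Chatziafratis et al., 2019; Abbe & Sandon, 2020), and iterates that record the examples seen appear in non-smooth lower bounds (Koren et al., 2022). We borrow this general idea. Our construction must also be uniformly smooth and work without knowing the order or the step sizes. It reads the order from the familiar second-order term of the epoch map (see, e.g., Nguyen et al., 2026). The idea of converting within-epoch oscillation into drift goes back at least to Rajput et al. (2020).

## 3 Order Changes and SGD Convergence

Throughout, $n\ge2$, norms are Euclidean, and $c,C$ denote positive absolute constants. An *instance* consists of $f_1,\dots,f_n$ and $w_0$ satisfying two assumptions. They are those of Lu et al. (2022a) with no multiplicative gradient error.

**Assumption 1** (Smoothness). *Each $\nabla f_i$ is $L$-Lipschitz.*

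**Assumption 2** (Gradient error and gap). *For all $i$ and $w$, $\|\nabla f_i(w)-\nabla f(w)\|\le A$. Also, $f(w_0)-\inf f\le\Delta$.*

**Definition 1.** *For $r\in\{1,2,\dots\}\cup\{\infty\}$, an $r$-run is a trajectory of (1) in which each epoch uses one permutation and one step size in $[0,2/L]$, and at most $r-1$ epochs use a different permutation from the preceding epoch.*

The permutations, the times at which they change, and the step sizes may all be chosen with full knowledge of the instance. We call $w$ *$\epsilon$-stationary* if $\|\nabla f(w)\|\le\epsilon$. Define
$$\nu=\frac{L\Delta}{rA\epsilon},\qquad H=d\log(2+\nu),\qquad \Psi=\min\{1,\nu\}\sqrt{n\min\{n,H\}}.$$

Descent along a slope of size $\epsilon$ can cover distance $\Delta/(r\epsilon)$ per order, while the gradient errors can change completely over distance $A/L$. The ratio of these two lengths is $\nu$. The quantity $H$ is, up to constants, the logarithm of the number of distinguishable regions within reach of one order.

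**Theorem 1** (Lower bound). *Let $d\ge6$, $\epsilon\le c\min\{A/n^5,\sqrt{L\Delta}\}$ and $H\ge C\log n$. There is an instance on $\mathbb R^d$ such that, for every $r$-run and every*
$$T\le c\,\frac{AL\Delta}{\epsilon^3}\Big(\sqrt{\min\{n,d\}}+\Psi\Big),$$
*the convex hull of $w_0,\dots,w_T$ contains no $\epsilon$-stationary point. If the term $\Psi$ is dropped, the condition on $H$ is not needed.*

The instance depends only on $n,d,r,A,L,\Delta,\epsilon$. Since the conclusion holds for every run, it holds with probability one for randomized methods.

**Theorem 2** (Upper bound). *For every instance, every $r$ and every $\epsilon>0$, some $r$-run with a constant step size reaches an $\epsilon$-stationary iterate within*
$$C\,\frac{AL\Delta}{\epsilon^3}\Big(\sqrt{\min\{n,d\log n\}}+\Psi\Big)+C\,\frac{nL\Delta}{\epsilon^2}$$
*steps.*

Under the hypotheses of Theorem 1 the last term is negligible, so the bounds differ by $O(\sqrt{\log n})$. They agree up to a constant if $d\ge n$ or $\nu\ge\sqrt{(\log n)/n}$.

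**The hard instance.** The construction has three parts.

- *Barriers.* SGD descends a long valley crossed by walls, each with a narrow opening. Gradient errors make the iterate oscillate sideways. It passes a wall only if its step size is small enough to keep the oscillation inside the opening.
- *Lanes.* The valley has exponentially many lanes, each with its own pattern of gradient errors. Every permutation produces large oscillations in at least one lane.
- *Steering.* Before the barriers, SGD determines the cyclic order of its examples one bit at a time. It stores the bits in one coordinate and then moves to a lane that is bad for that order.

We repeat this arrangement $2r$ times. An order change can disrupt only one repetition, so at least $r$ of them work as intended. Proofs are in Appendix A.

## 4 Consequences for Existing Scan Orders

The results here follow by substitution in Theorem 1 and in Proposition 4 of Section 5. Write $T_{\rm RR}=AL\Delta\sqrt n/\epsilon^3$ for the leading term of random reshuffling.

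**Shuffle once.** Setting $r=1$ covers both a single random shuffle and any optimized fixed order.

**Proposition 1.** *Assume the hypotheses of Theorem 1 with $r=1$, and $\epsilon\le L\Delta/A$. Shuffle once, with success probability $0.99$, and the best data-dependent fixed order both have worst-case complexity*
$$\Theta\left(\frac{AL\Delta}{\epsilon^3}\sqrt{n\min\Big\{n,\ d\log\Big(2+\frac{L\Delta}{A\epsilon}\Big)\Big\}}\right).$$

Thus the net argument of Lu et al. (2022a) gives the correct dependence on $d$, and a logarithm is also necessary. Their assumption of bounded iterates can be dropped. Once $H\ge n$, the complexity equals the $AL\Delta n/\epsilon^3$ bound that holds for an arbitrary order. This happens even in dimension six when $\epsilon$ is exponentially small in $n$.

**Random reshuffling.** Let $r^*=\sqrt{\min\{n,d\}}\,L\Delta/(A\epsilon)$.

**Proposition 2.** *Under the hypotheses of Theorem 1, there is an instance on which every $r$-run needs*
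$$\Omega\Big(T_{\rm RR}\cdot\min\big\{r^*/r,\ \sqrt{\min\{n,d\}}\big\}\Big)$$
*steps. For the same range of $\epsilon$, on every instance, $r=\lceil r^*\rceil$ uniform shuffles achieve $O(T_{\rm RR}\sqrt{\log(2r/p)})$ steps with probability at least $1-p$.*

With the other parameters fixed, $r^*$ grows like $\epsilon^{-1}$, which is the cube root of the growth of the number of epochs.

**Greedy ordering and herding.** The greedy method of Lu et al. (2022a) and GraB may change their order in every epoch, so they produce $\infty$-runs.

**Proposition 3.** *Let $d\ge6$ and $\epsilon\le c\min\{A/n^5,\sqrt{L\Delta}\}$. There is an instance on which every $\infty$-run needs $\Omega(AL\Delta\sqrt{\min\{n,d\}}/\epsilon^3)$ steps.*

For $d\le n$, the factor $\sqrt d$ in the Euclidean form of GraB's guarantee is therefore necessary. For $d\ge n$, random reshuffling is worst-case optimal among all runs, up to a constant.

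## 5 Example Selection with Few Order Changes

The lower bound exploits the distance travelled under one order. The matching method controls that distance directly.

---

**Algorithm 1** SGD with distance-triggered reordering

**Input:** step size $\alpha$, budget $r<\infty$, radius $R_0=2\Delta/(r\epsilon)$, and a rule for selecting an order at a given point.

1. Set the anchor $\bar w=w_0$ and select an order at $\bar w$.
2. Run one epoch of (1) with the current order, ending at $w$.
3. If $\|w-\bar w\|>R_0$ and fewer than $r$ orders have been selected, set $\bar w=w$ and select a new order at $\bar w$.
4. Return to step 2.

---

A *uniform* order is a fresh random shuffle. A *balanced* order, defined in Appendix A.5, is sampled in polynomial time from the $n$ example gradients at the anchor.

**Proposition 4.** *Let $p\in(0,1)$ and $\alpha=\frac1{4L}\min\{1/n,\epsilon/\Gamma\}$. On every instance, Algorithm 1 reaches an $\epsilon$-stationary iterate within $16L\Delta\epsilon^{-2}\max\{n,\Gamma/\epsilon\}$ steps in each of the following cases:*

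*(a) with probability at least $1-p$, for uniform orders and $\Gamma=CA\big(\Psi+\sqrt{n\log(2r/p)}\big)$;*

*(b) with probability at least $1-p$, for balanced orders and $\Gamma=CA\big(\Psi+\sqrt{\min\{n,d\log n\}}\big)\sqrt{\log(2r/p)}$;*

*(c) always, for a suitable instance-dependent rule and $\Gamma=CA\big(\Psi+\sqrt{\min\{n,d\log n\}}\big)$.*

Part (c) is an existence statement, and it proves Theorem 2. For $r=\infty$, apply it with a finite budget large enough that $\Psi\le1$.

## 6 Conclusion

At high accuracy, keeping a scan order has a worst-case cost that choosing the order well cannot reduce. We have determined the resulting complexity within $O(\sqrt{\log n})$, and within a constant for a fixed order under the hypotheses of Proposition 1.

The hard instance uses exact arithmetic at exponentially small scales, and we have not optimized the condition $\epsilon\lesssim A/n^5$. Our lower bound does not address moderate accuracy, finite precision, convex objectives, or step sizes that vary within an epoch.

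## References

- E. Abbe and C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.
- N. Bansal, D. Dadush, S. Garg and S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*, 2018.
- A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi and L. Mackey. Low-rank thinning. arXiv:2502.12063, 2025.
- J. Cha, J. Lee and C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. *ICML*, 2023.
- V. Chatziafratis, T. Roughgarden and J. R. Wang. On the computational power of online gradient descent. *COLT*, 2019.
- K. Emmanouilidis. Random reshuffling: general analysis and improved rates. arXiv:2612.42798, 2027.
- C. Harshaw, F. Sävje, D. Spielman and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*, 2024.
- N. Harvey and S. Samadi. Near-optimal herding. *COLT*, 2014.
- A. Koloskova, N. Doikov, S. U. Stich and M. Jaggi. On convergence of incremental gradient for non-convex smooth functions. *ICML*, 2024.
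- T. Koren, R. Livni, Y. Mansour and U. Sherman. Benign underfitting of stochastic gradient descent. *NeurIPS*, 2022.
- Y. Lu, S. Y. Meng and C. De Sa. A general analysis of example-selection for stochastic gradient descent. *ICLR*, 2022a.
- Y. Lu, W. Guo and C. De Sa. GraB: finding provably better data permutations than random reshuffling. *NeurIPS*, 2022b.
- K. Mishchenko, A. Khaled and P. Richtárik. Random reshuffling: simple analysis with vast improvements. *NeurIPS*, 2020.
- L. M. Nguyen, D. T. Phan and J. Kalagnanam. Learning to shuffle: block reshuffling and reversal schemes for stochastic optimization. arXiv:2604.00260, 2026.
- S. Rajput, A. Gupta and D. Papailiopoulos. Closing the convergence gap of SGD without replacement. *ICML*, 2020.
- S. Rajput, K. Lee and D. Papailiopoulos. Permutation-based SGD: is random optimal? *ICLR*, 2022.
- I. Safran and O. Shamir. How good is SGD with random shuffling? *COLT*, 2020.
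- J. Spencer. Six standard deviations suffice. *Transactions of the AMS*, 1985.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# A Appendix

For vectors $a=(a_1,\dots,a_n)$ with zero sum and a permutation $\sigma$, the *prefix sums* are $S_j=\sum_{l=1}^ja_{\sigma(l)}$ for $0\le j<n$.

Sections A.1–A.3 use normalized units, in which step sizes lie in $[0,1]$ and $w_0=0$. The first coordinate $x$ is called the *clock*. The *duration* of a set of steps is the sum of their step sizes. All constants in $O(\cdot)$ are absolute.

## A.1 Barriers

Fix the following functions.

- A smooth even cutoff $\phi$, equal to $1$ on $[-1,1]$, zero outside $[-2,2]$, and nonincreasing on $[0,\infty)$.
- The Huber function, with $\mathrm{Hub}(0)=0$ and $\nabla\mathrm{Hub}(y)=y/\max\{1,\|y\|\}$.
- A smooth bump $\beta_0\ge0$ supported in $[0,100]$, with $-1\le\beta_0'\le9$ and $\beta_0'=9$ on $[1,6]$.

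Given $X>0$, define $\Lambda$ by $\Lambda(0)=0$ and $\Lambda'(x)=-\min\{1,(X+1-x)_+\}$. Let $\beta$ be a sum of translates of $\beta_0$ placed on non-overlapping intervals of length $100$ in $[0,X]$. The corresponding translates of $[1,6]$ are the *barriers*. Set
$$F(x,y)=\Lambda(x)+\mathrm{Hub}(y)+\beta(x)\big(1-\phi(\|y\|)\big).$$

Whatever the dimension of $y$, this function is $O(1)$-smooth, and $\|\nabla_yF\|\le B$ for an absolute constant $B$. Also $F(0,0)=0$ and $F\ge-X-1$. Moreover,
$$\|\nabla F(x,y)\|\ge1\quad\text{whenever }x\le X.\tag{2}$$
Indeed, if $\|y\|\le1$ then $\partial_xF=-1$. Otherwise both terms of $\nabla_yF$ are nonnegative multiples of $y$, and the first has norm one.

A *pattern* is a zero-sum family $a$ with $\frac1{2n}\le\|a_i\|\le1$ for all $i$. It is *$D$-spread* for $\sigma$ if every closed ball of radius $D$ misses $S_j$ for at least $n/8$ indices $j$. Rotating $\sigma$ cyclically translates the multiset of prefix sums, so this property depends only on the cyclic order.

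**Lemma 1.** *Let $D\ge1/20$ and $\rho\ge Cn^2$. Suppose that for $t_0\le t<t_1$ the clock lies in one barrier and*
$$x_{t+1}=x_t-\alpha_t\partial_xF(x_t,y_t),\qquad y_{t+1}=y_t-\alpha_t\big(\nabla_yF(x_t,y_t)+\rho\gamma_ta_{i_t}\big).$$
*Here $\gamma_t\in[0,1]$ equals $1$ when $\|y_t\|\le\rho$, and the pattern $a$ is $D$-spread for each order in use. If $x_{t_1}-x_{t_0}\ge3$, then $t_1-t_0\ge\rho D/4$.*

*Proof.* Call step $t$ *blocked* if $\|y_t\|\ge2$. A blocked step changes $x$ by $-8\alpha_t$, and any other step advances it by at most $\alpha_t$. So a full epoch with at least $n/8$ blocked steps makes no progress. Split $[t_0,t_1)$ into full epochs and at most two partial ones, and consider an epoch with step size $\alpha$.

Suppose $\alpha\ge1/(4n)$. If step $t$ is not blocked, then
$$\|y_{t+1}\|\ge\alpha\big(\rho/(2n)-B\big)-2\ge2.$$
Hence one of any two consecutive steps is blocked. A full epoch makes no progress, and a partial one advances by at most $\alpha\le1$.

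Suppose $\alpha<1/(4n)$. A partial epoch advances by at most $1/4$. Consider a full epoch that starts at time $s$, has $\alpha\ge4/(\rho D)$, and contains an unblocked step. Each step moves $y$ by at most $2\alpha\rho$, so $\|y\|\le2+\rho/2\le\rho$ throughout the epoch. Therefore $\|y_{s+j}-y_s+\alpha\rho S_j\|\le\alpha nB$. If step $s+j$ is unblocked, then
$$\Big\|S_j-\frac{y_s}{\alpha\rho}\Big\|\le\frac2{\alpha\rho}+\frac{nB}\rho\le D.$$
Since $a$ is $D$-spread, at least $n/8$ steps are blocked, and the epoch makes no progress.

The partial epochs contribute at most $2$ in total. Full epochs with $\alpha<4/(\rho D)$ must therefore contribute at least $1$, which takes at least $\rho D/4$ steps. $\square$

Barriers have length $5$. If every forward step that meets a barrier has length at most $2$, then the last uninterrupted visit before the clock first passes it has $x_{t_1}-x_{t_0}\ge3$. Under the lemma's hypotheses, each barrier thus costs at least $\rho D/4$ steps. These steps are distinct for distinct barriers.

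## A.2 Spread patterns

Part (b) below adapts the random set system argument of discrepancy theory (see Spencer, 1985).

**Lemma 2.** *(a) For $2\le m\le n$, some pattern in $\mathbb R^m$ is $(\sqrt m/20)$-spread for every permutation.*

*(b) For $C\log n\le h\le n$, there is a family of at most $e^h$ scalar patterns that contains a $(\sqrt{nh}/520)$-spread pattern for every permutation.*

*Proof.* (a) Let $q=\lfloor n/m\rfloor$. Let $b_1,\dots,b_n$ list each standard basis vector $q$ times, followed by zeros. Put $a_i=\frac12(b_i-\frac qn\mathbf 1)$. These vectors sum to zero and have norm at most one. Each has a coordinate equal to $-q/(2n)$, so they form a pattern.

Take $k=\lceil n/(4q)\rceil$, so that $kq/n\in[1/4,3/4]$. With indices modulo $n$, every coordinate of $2(S_{j+k}-S_j)$ lies in $\mathbb Z-kq/n$. Hence $\|S_{j+k}-S_j\|\ge\sqrt m/8$ for all $j$. A ball of radius $\sqrt m/20$ cannot contain both points, so it misses at least half of the prefix sums.

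(b) The hypothesis makes $h$ and $n$ as large as we need. Fix $\sigma$, draw uniform signs $s_1,\dots,s_n$ with mean $\bar s$, and put $a_i=(s_i-\bar s)/2$. Let $m=\lfloor n/4\rfloor\ge n/8$, and let $Y$ be the sum of the signs in positions $m+1,\dots,2m$ of $\sigma$.

Divide these positions into $g=\lceil h/10\rceil\le m$ groups of size at least $m/(2g)$. By the Paley–Zygmund inequality and symmetry, a sum of $k$ signs is at least $\sqrt k/2$ with probability at least $3/32$. So with probability at least $(3/32)^g$,
$$Y\ge\sqrt{gm/8}\ge\sqrt{nh}/26\ge20\sqrt n.$$
Independently, by Kolmogorov's inequality, all partial sums of the other $n-m$ signs are at most $2\sqrt n$ in absolute value with probability at least $3/4$. Both events hold with probability at least $e^{-h/3}$.

On these events the signs are not all equal, so $1/n\le|a_i|\le1$. For $0\le j<m$,
$$2(S_{j+2m}-S_j)\ge Y-4\sqrt n-\tfrac12(Y+2\sqrt n)\ge Y/4.$$
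An interval of radius $\sqrt{nh}/520$ therefore misses one member of each of these $m$ disjoint pairs.

Now draw $\lfloor e^h\rfloor$ independent sign vectors and discard the constant ones. The probability that some permutation has no spread pattern is at most $n!\exp(-\lfloor e^h\rfloor e^{-h/3})<1$. $\square$

## A.3 An instance that reads its scan order

**Lemma 3.** *Let $n\ge3$, $d\ge6$, $r<\infty$, $C_3n^4\le\rho\le R$ and $1/20\le D\le n$, where $C_3$ is a large absolute constant. Let $\mathcal Z\subset\mathbb R^{d-4}$ be a $(4\rho/R)$-separated set of unit vectors. Suppose that the scalar patterns $(a^\zeta)_{\zeta\in\mathcal Z}$ include a $D$-spread pattern for every permutation.*

*Then there are $X>0$ and an instance on $\mathbb R^d$ with smoothness $O(1)$, gradient error $O(\rho)$ and gap $O(rR)$, such that $\|\nabla f\|\ge1/2$ on $\{x\le X\}$. Every $r$-run with step sizes in $[0,1]$ has $x_t\le X$ for all $t<rR\rho D/4$.*

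### A.3.1 Construction

Write $w=(x,v,u,z,y)$, where $z\in\mathbb R^{d-4}$ and the other entries are scalars. The coordinate $v$ reads one bit, $u$ stores the bits, $z$ selects a lane, and $y$ oscillates.

We choose absolute constants in this order: a small $\kappa$, then large $C_1$, $C_2$ and $C_3$. Put
$$Q=\binom{n-1}2,\quad \ell=\frac R{n^2},\quad \ell'=C_2R,\quad E=\frac{\kappa\ell}n,\quad\eta=e^{-6E},\quad\delta_j=10^{-j}\eta^2,\quad\delta=\delta_{Q+1}.$$
Since $R\ge C_3n^4$,
$$\ell\ge\max\{\sqrt R,\,C_3n^2\},\qquad E\ge\kappa R^{1/4},\qquad\delta\ge e^{-R}.\tag{3}$$

**Encoding the order.** Number the pairs $2\le i<i'\le n$ by $j=1,\dots,Q$. Let $b_j(\sigma)=1$ if $i$ precedes $i'$ when $\sigma$ is read cyclically from example $1$, and let $b_j(\sigma)=-1$ otherwise. These bits determine the cyclic order. Define
$$u_j^*(\sigma)=\sum_{l\le j}b_l(\sigma)\delta_l,\qquad\mathcal U_j=\Big\{\sum_{l\le j}\pm\delta_l\Big\},\qquad\mathcal U_0=\{0\}.$$
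Distinct sign strings give points of $\mathcal U_j$ at least $2\delta_j$ apart. We can therefore fix a map $\zeta:\mathcal U_Q\to\mathcal Z$ such that the pattern indexed by $\zeta(u_Q^*(\sigma))$ is $D$-spread for every $\sigma$.

**Auxiliary functions.** Set
$$\psi(s)=\int_0^s\phi,\qquad \mathrm{sg}(s)=\mathrm{sign}(s)\big(1-\phi(2s)\big),\qquad U_K(s)=\int_0^s\min\{t,1,(K+1-t)_+\}\,dt.$$
Fix a smooth gate $\theta$ that increases from $0$ to $1$ on $[\frac12,1]$, equals $1$ on $[1,8]$, decreases to $0$ on $[8,\frac{17}2]$, and vanishes elsewhere.

Fix a smooth $\omega$ with $|\omega|\le1$ that is nonpositive on $(1,4)$, nonnegative on $(5,8)$, and zero elsewhere. We require $\omega=-1$ on $[2,3]$ and $\omega=1$ on $[6,7]$.

**Phases.** Divide $[0,X)$ into consecutive *phases*. A phase $P$ is an interval $[p_P,p_P+9\ell_P)$, with local clock $\xi=(x-p_P)/\ell_P$. It is *short* if $\ell_P=\ell$ and *long* if $\ell_P=\ell'$. The components are
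$$f_k(w)=F(x,y)+\sum_P\theta\Big(\frac{x-p_P}{\ell_P}\Big)V_{P,k}(w),\qquad k=1,\dots,n.$$
There are $2r$ identical *stages*. Each consists of the following phases, with the indicated potentials $V$.

1. **Reset** (long): $U_{C_1R}(\|(v,u,z)\|)$.

2. For $j=1,\dots,Q$, with $(i,i')$ the $j$th pair, three short phases.

   **Clear:** $\frac12\phi(v)v^2$.

   **Read:** for example $k$,
   $$-\phi(v)\Big[\frac\kappa2\Big(\frac{\omega(\xi)}{4n}+\mu_k\Big)v^2+\eta\lambda_kv\Big].$$
   Here $(\mu_1,\mu_i,\mu_{i'})=(-1,2,-1)$ and $(\lambda_1,\lambda_i,\lambda_{i'})=(1,0,-1)$, and all other entries are zero.

   **Write:**
   $$\frac12\sum_{m\in\mathcal U_{j-1}}\phi\Big(\frac{u-m}{\delta_j}\Big)\big(u-m-\delta_j\,\mathrm{sg}(v/\eta^2)\big)^2.$$

3. **Lookup** (short):
$$\frac12\sum_{m\in\mathcal U_Q}\phi\Big(\frac{u-m}\delta\Big)\phi\Big(\frac{\|z\|}\delta\Big)\|z-\delta\zeta(m)\|^2.$$

4. **Launch** (long): $-U_R(\|z\|)$.

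5. **Trap** (long): for example $k$,
$$\rho^2\psi(y/\rho)\sum_{\zeta\in\mathcal Z}a_k^\zeta\,\phi\Big(\frac{\|z-R\zeta\|}\rho\Big).$$

The function $\beta$ has $\lceil R\rceil$ bumps in the part $2\le\xi\le7$ of each Trap, and no others. A stage has $3Q+1\le2n^2$ short phases, so $X=O(rR)$.

### A.3.2 Properties that hold for every run

**Regularity.** In each sum above, the summands have supports with disjoint interiors. A Write summand equals $\delta_j^2G((u-m)/\delta_j,v/\eta^2)$ for a fixed bounded $G$ with bounded derivatives, and $\delta_j\le\eta^2$. The Lookup summands scale in the same way. Thus every short-phase potential is $O(1)$, as are its first two derivatives in $(\xi,v,u,z)$.

The Reset and Launch potentials are bounded by $C_1R+1$. Their gradients have norm at most one and are $1$-Lipschitz. The Trap potentials have size $O(\rho^2)$, gradient $O(\rho)$ and Hessian $O(1)$.

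Each derivative of a gate contributes a factor $O(1/\ell_P)$, and gates vanish near phase boundaries. Hence each $f_k$ is $O(1)$-smooth. Only Read and Trap depend on $k$, so the gradient error is $O(\rho)$. The Trap potentials average to zero, so the gap is $O(X+R)=O(rR)$.

**The clock.** Outside the Traps, the gated terms contribute at most $1/2$ in absolute value to $\partial_xf_k$, provided $C_2$ and $C_3$ are large. For $x\le X$ outside the Traps we therefore have $\partial_xf\le-1/2$ and
$$\alpha_t/2\le x_{t+1}-x_t\le3\alpha_t/2.$$
Inside the Traps, $f=F$. Together with (2), this gives $\|\nabla f\|\ge1/2$ on $\{x\le X\}$.

In a Trap, a step taken where $\theta'\ne0$ moves the clock by at most $1+O(\rho^2/\ell')\le\ell'/10$. Any other step changes it by an amount in $[-8,2]$, and by an amount in $[0,1]$ away from the bumps.

It follows that the clock visits the phases in order, enters each within distance $2$ of its left end, and never returns to an earlier phase. Every forward step that meets a barrier has length at most $2$. In a completed phase other than a Trap,
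$$\text{each unit interval of }\xi\text{ has duration}\ge\ell_P/2,\qquad\text{the phase has duration}\le19\ell_P.\tag{4}$$

**Resetting.** We claim that each stage starts with $\|(v,u,z)\|\le C_1R$ and that each Reset ends with $\|(v,u,z)\|\le e^{-R}$.

The first bound holds initially. Given it, the norm $s$ evolves during Reset by $s\leftarrow s-\alpha_t\theta\min\{s,1\}$. Where $\theta=1$, it falls to at most one within duration $C_1R$, and then to at most $e^{-R}$ within a further duration $R+1$. By (4), there is enough time if $C_2$ is large.

The short phases have total duration at most $38R$ and gradients $O(1)$, so they move $(v,u,z)$ by $O(R)$. Launch and Trap do not move $v$ or $u$. They do not move $z$ when $\|z\|>3R$, and otherwise move it by $O(R)$ per step. So the stage ends with $\|(v,u,z)\|=O(R)$, with a constant independent of $C_1$ and $C_2$. Choosing $C_1$ larger than this constant completes the induction.

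### A.3.3 Reading one bit

**Lemma 4.** *Suppose the $j$th Read phase of a stage starts with $|v|\le\eta$ and is completed in $N\le R^3$ steps, all under one order $\sigma$. Then it ends with $\eta^2\le b_j(\sigma)v\le1$.*

*Proof.* Number the steps $0,\dots,N-1$, and write $\theta_t=\theta(\xi_t)$ and $\omega_t=\omega(\xi_t)$. Note that $\theta\omega=\omega$. While $|v_t|\le1$,
$$v_{t+1}=m_tv_t+\eta\alpha_t\theta_t\lambda_{i_t},\qquad m_t=1+\kappa\alpha_t\Big(\frac{\omega_t}{4n}+\theta_t\mu_{i_t}\Big).\tag{5}$$

*The multipliers.* Let $M(s,t)=\prod_{s\le l<t}m_l$. We claim that
$$\Big|\log M(s,t)-\frac\kappa{4n}\sum_{s\le l<t}\alpha_l\omega_l\Big|\le\frac E{100}.\tag{6}$$

Since $\sum_k\mu_k=0$ and the step size is constant within an epoch, a full epoch contributes to $\sum\alpha_l\theta_l\mu_{i_l}$ at most twice the oscillation of $\theta_l$ on that epoch, in absolute value. These oscillations sum to at most $2$, because the clock is monotone. Each partial epoch contributes at most $2$. Hence $|\sum_{s\le l<t}\alpha_l\theta_l\mu_{i_l}|\le8$.

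Also $\sum_l\alpha_l\mu_{i_l}^2\le6(19\ell/n+2)$ by (4), so $\sum_l(m_l-1)^2=O(\kappa E)$. Since $|\log m_l-(m_l-1)|\le(m_l-1)^2$, the left side of (6) is at most $8\kappa+O(\kappa E)$. This proves (6) for small $\kappa$.

By (4) and (6), $e^{-5E}\le M(s,t)\le e^{5E}$. Induction and (3) give $|v_t|\le e^{5E}\eta(1+19\ell)\le1$, so (5) holds throughout.

*The weights.* Fix $\tau$ with $\xi_\tau\in[4,5]$ and put $W_t=M(t,N)/M(\tau,N)$. Then
$$\frac{v_N}{M(\tau,N)}=W_0v_0+\eta\sum_{t<N}W_{t+1}\alpha_t\theta_t\lambda_{i_t}.\tag{7}$$
By (4), (6) and the signs of $\omega$,
$$W_t\le e^{-E/10}\ \text{ if }\xi_t\notin[2,7],\qquad W_t\ge e^{-E/100}\ \text{ if }\xi_t\in[4,5].$$

Call an epoch *interior* if it lies entirely in $1\le\xi\le8$. At most $n$ steps of this phase move the clock by at most $3n/2<\ell/2$, so every step outside the interior epochs has $\xi_{t+1}\notin[2,7]$. These steps and the initial term contribute at most $\eta(1+19\ell)e^{-E/10}$ to (7) in absolute value.

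*The signal.* Consider an interior epoch with step size $\alpha$. Let $s<s'$ be the times at which it uses examples $1$ and $i'$, in either order. Its contribution to (7) is
$$\lambda_{i_s}\,\eta\alpha\,W_{s'+1}\big(M(s+1,s'+1)-1\big).$$
The sum of $\mu_{i_l}$ over $s<l\le s'$ is $1$ if example $i$ lies between them, and $-1$ otherwise. Accordingly, $\log M(s+1,s'+1)=\pm\alpha\kappa$, up to an error of at most $\alpha\kappa/4+O(\alpha\kappa^2)\le\alpha\kappa/2$.

For $\alpha>0$, the contribution is therefore positive for the orders $(1,i,i')$, $(i,i',1)$ and $(i',1,i)$, and negative for the other three. Its sign is $b_j(\sigma)$, and its magnitude is at least $\eta\kappa\alpha^2W_{s'+1}/4$.

The epochs that start and end in $4\le\xi\le5$ have total duration at least $\ell/2-3n\ge n$. Their step sizes, counted once per epoch, sum to at least one. There are at most $R^3$ such epochs, so the squares sum to at least $R^{-3}$. We conclude that
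$$b_j(\sigma)v_N\ge e^{-5E}\eta\Big(\frac\kappa{4R^3}e^{-E/100}-(1+19\ell)e^{-E/10}\Big)\ge e^{-6E}\eta=\eta^2,$$
where the last inequality uses (3) and a large $C_3$. $\square$

### A.3.4 Proof of Lemma 3

It remains to bound the number of steps. If the clock passes $X$, it has completed all $2r$ stages. Call a stage *clean* if all its steps are taken under one order. Every other stage contains an order change between two of its own steps, so at least $r$ stages are clean.

We show that a clean stage, with order $\sigma$, takes at least $R\rho D/4$ steps. Since $\rho D\le R^2$, we may assume that it takes at most $R^3$ steps.

*Storing the order.* Reset leaves $\|(v,u,z)\|\le e^{-R}\le\delta$. Suppose inductively that the $j$th Clear starts with $|v|\le1$ and $|u-u_{j-1}^*|\le\delta_j$. Each step of Clear multiplies $v$ by $1-\alpha_t\theta_t$, so by (4) it ends with $|v|\le e^{-\ell/2}\le\eta$. By Lemma 4, Read ends with $\eta^2\le b_j(\sigma)v\le1$.

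During Write, $\mathrm{sg}(v/\eta^2)=b_j(\sigma)$ and its derivative vanishes. Thus $v$ stays fixed, and
$$u_{t+1}-u_j^*=(1-\alpha_t\theta_t)(u_t-u_j^*).$$
This update keeps $u$ within $\delta_j$ of $u_{j-1}^*$, where the cutoff equals one. The phase ends with $|u-u_j^*|\le2\delta_je^{-\ell/2}\le\delta_{j+1}$, which completes the induction.

*Choosing the lane.* Put $\zeta=\zeta(u_Q^*)$. Lookup starts with $|u-u_Q^*|\le\delta$ and $\|z\|\le\delta$. It leaves $u$ fixed and contracts $z$ toward $\delta\zeta$ inside the ball of radius $\delta$. At its end, $\|z-\delta\zeta\|\le2\delta e^{-\ell/2}$. Hence
$$\|z\|\ge\delta/2,\qquad\big\|z/\|z\|-\zeta\big\|\le4e^{-\ell/2}\le1/R.$$

Launch preserves the direction of $z$. It updates $s=\|z\|$ by $s\leftarrow s+\alpha_t\theta_tU_R'(s)$, so $s$ is nondecreasing and never exceeds $R+1$. Where $\theta=1$, the norm reaches $1$ within duration $2\log(2/\delta)+1\le3R$. It then reaches $R$ within a further duration $R+1$. By (4), Launch ends with $R\le\|z\|\le R+1$, and so $\|z-R\zeta\|\le2\le\rho$.

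*Crossing the barriers.* The Trap exerts no force on this $z$, which therefore stays fixed. Inside each barrier we have $\theta=1$ and $\theta'=0$. The updates of $(x,y)$ are those of Lemma 1, with pattern $a^\zeta$ and $\gamma_t=\phi(y_t/\rho)$. This pattern is $D$-spread for $\sigma$, so each of the $\lceil R\rceil$ barriers costs at least $\rho D/4$ steps. Summing over the clean stages proves the lemma. $\square$

## A.4 Proof of Theorem 1

Let $L_0\ge2$ be an absolute bound on the smoothness of $F$ and of the instance in Lemma 3. Given a normalized instance, set
$$\tilde f_i(w)=\frac{16L_0\epsilon^2}L\,f_i\Big(\frac{Lw}{4L_0\epsilon}\Big).$$
These functions are $L$-smooth, and gradients are multiplied by $4\epsilon$. Step sizes in $[0,2/L]$ correspond to normalized step sizes in $[0,1]$. On the half-space corresponding to $\{x\le X\}$, the gradient norm is at least $2\epsilon$. Since a half-space is convex, it suffices to bound the time needed to leave it.

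We obtain the two terms separately, and then use the instance with the larger bound.

**The term $\sqrt{\min\{n,d\}}$.** Let $m=\min\{n,d-1\}$ and take the pattern of Lemma 2(a). Use
$$f_i(x,y)=F(x,y)+\rho\langle a_i,y\rangle,\qquad y\in\mathbb R^m,\qquad\rho=\frac A{4\epsilon},$$
with $N=\lfloor c_1L\Delta/\epsilon^2\rfloor\ge1$ barriers and $X=100N$. Any remaining coordinates are unused.

For a small absolute $c_1$, the rescaled instance satisfies Assumption 2. Its normalized objective is $F$, so (2) applies. Every forward step of the clock has length at most $2$. By Lemma 1, passing $X$ takes at least
$$N\rho\sqrt m/80=\Omega\big(AL\Delta\sqrt{\min\{n,d\}}/\epsilon^3\big)$$
steps. This holds for every $r$ and uses no condition on $H$.

**The term $\Psi$.** If $n$ is below an absolute constant, or if $\nu\le n^{-1/2}$, then $\Psi=O(\sqrt{\min\{n,d\}})$ and the first instance suffices. Otherwise $r$ is finite. Put
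$$R=\frac{c_1L\Delta}{r\epsilon^2}=\frac{c_1\nu A}\epsilon,\qquad\rho=\frac R{4(2+\nu)},\qquad h=\min\{n,H/6\},\qquad D=\frac{\sqrt{nh}}{520}.$$
Then
$$\frac{c_1A}{12\epsilon}\min\{1,\nu\}\le\rho\le\frac{c_1A}{4\epsilon}.$$
In particular, $\epsilon\le cA/n^5$ gives $\rho\ge C_3n^4$. The condition on $H$ lets us apply Lemma 2(b) with this $h$.

By comparing volumes, a maximal $(2+\nu)^{-1}$-separated subset of the unit ball of $\mathbb R^{d-5}$ has at least $(2+\nu)^{d-5}\ge e^h$ points. Lifting it to the upper unit hemisphere of $\mathbb R^{d-4}$ gives a $(4\rho/R)$-separated set $\mathcal Z$. Assign the patterns of Lemma 2(b) to its points, with repetitions if necessary.

Lemma 3 now applies. For small $c_1$, the rescaled gradient error is at most $A$ and the rescaled gap is at most $\Delta$. Leaving the half-space takes at least
$$rR\rho D/4=\Omega\big(AL\Delta\Psi/\epsilon^3\big)$$
steps. $\square$

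## A.5 Proof of Proposition 4

We return to the original units. For a zero-sum family $a$, let $G_\sigma(a)=\frac1n\sum_{j<n}\|S_j\|$, which is a seminorm in $a$. Let $e(w)$ be the family of gradient errors $e_i(w)=\nabla f_i(w)-\nabla f(w)$.

### A.5.1 Descent over one epoch

The next lemma is a variant of Lemma 1 of Lu et al. (2022a) that also tracks the distance travelled.

**Lemma 5.** *Suppose an epoch with order $\sigma$ and step size $\alpha>0$ moves $w$ to $w^+$. If $\|\nabla f(w)\|>\epsilon$, $\alpha nL\le1/4$ and $\alpha LG_\sigma(e(w))\le\epsilon/4$, then*
$$f(w)-f(w^+)\ge\frac\epsilon2\|w^+-w\|\ge\frac{\alpha n\epsilon^2}4.$$

*Proof.* Let $g=\nabla f(w)$, and let $Z$ be the average distance from $w$ of the $n$ points at which the epoch evaluates gradients. Summing the updates and using smoothness gives
$$Z\le\alpha n\|g\|/2+\alpha G_\sigma(e(w))+\alpha nLZ.$$
Hence $LZ\le\|g\|/2$. Write $w^+=w-\alpha n\hat g$. Then $\|\hat g-g\|\le LZ\le\|g\|/2$. It follows that $\frac12\|g\|\le\|\hat g\|\le\frac32\|g\|$ and $\langle g,\hat g\rangle\ge\frac{\sqrt3}2\|g\|\|\hat g\|$. By smoothness,
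$$f(w)-f(w^+)\ge\alpha n\|\hat g\|\|g\|\Big(\frac{\sqrt3}2-\frac3{16}\Big),$$
which gives both inequalities. $\square$

### A.5.2 Uniform and balanced orders

Write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. For a random vector $Y$, the triangle inequality for the $\psi_1$ norm gives
$$\big\|\,\|Y\|\,\big\|_{\psi_2}^2\le\sum_j\|Y_j\|_{\psi_2}^2.\tag{8}$$
We use three published results.

- *Permuted Hoeffding inequality* (Lu et al., 2022a, Lemma 6). For zero-sum vectors of norm at most one and a uniform order, $\mathbf P(\|S_j\|\ge s)\le2e^2\exp(-s^2/(32j))$.
- *Gram–Schmidt walk* (Bansal et al., 2018). Given vectors $v_l$ of norm at most one, one can sample signs $s_l$ in polynomial time so that $\mathbb E\exp\langle q,\sum_ls_lv_l\rangle\le\exp(C\|q\|^2)$ for all $q$.
- *Dudley's inequality* (Vershynin, 2018, Theorem 8.1.6). Suppose $\|Y_w-Y_{w'}\|_{\psi_2}\le K\,\mathsf d(w,w')$ on a metric space with covering numbers $\mathcal N$. With probability at least $1-2e^{-s^2}$, all increments are at most $CK\big(\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt+s\cdot\mathrm{diam}\big)$.

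A *balanced order at $\bar w$* is defined as follows. Add dummy examples with zero error to reach a power of two $N<2n$, and split the examples recursively into halves. To split a block, pair its examples and apply the Gram–Schmidt walk to the vectors
$$\frac1{\sqrt2}\Big(\frac{e_i(\bar w)-e_{i'}(\bar w)}{2A},\ \mathbf u_l\Big),$$
where $(i,i')$ is the $l$th pair and $\mathbf u_l$ is the $l$th standard basis vector. Send $i$ to the left half and $i'$ to the right if $s_l=1$, and do the reverse otherwise. Finally, delete the dummies. The device of appending basis vectors to retain randomness is due to Harshaw et al. (2024).

**Lemma 6.** *For a uniform or balanced order and any fixed zero-sum $a$, $\|G_\sigma(a)\|_{\psi_2}\le C\sqrt n\max_i\|a_i\|$. A balanced order also satisfies $\|G_\sigma(e(\bar w))\|_{\psi_2}\le CA\sqrt{d\log n}$.*

*Proof.* The uniform case follows from the permuted Hoeffding inequality and the triangle inequality.

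In the balanced case, extend $a$ by zeros and let $\tilde S_j$ be the prefix sums before the dummies are deleted. Then $G_\sigma(a)\le\frac2N\sum_{j<N}\|\tilde S_j\|$. For a dyadic block $J$ of positions, let $Y_J$ be the sum of $a$ over its left half minus the sum over its right half. The Haar expansion gives
$$\tilde S_j=\sum_J\tau_{J,j}Y_J.$$
The coefficients $\tau_{J,j}\in[0,1/2]$ are deterministic, and for each $j$ at most one per level is nonzero.

Conditionally on earlier levels, the vector of signs used in $J$ is $O(1)$-sub-Gaussian. By (8), $\|Y_J\|$ has $\psi_2$ norm $O(\sqrt{|J|}\max_i\|a_i\|)$. Summing this geometric series over levels proves the first claim.

For $a=e(\bar w)$, each $Y_J$ is conditionally a centered $O(A)$-sub-Gaussian vector. Iterating the moment generating function bound over the $\log_2N$ levels shows that each coordinate of $\tilde S_j$ has $\psi_2$ norm $O(A\sqrt{\log n})$. Applying (8) proves the second claim. $\square$

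### A.5.3 Completing the proof

Condition on the anchor $\bar w$, and consider $Y_w=G_\sigma(e(w))$ on the ball of radius $R_0=2\nu A/L$ around it. Use the metric $\mathsf d(w,w')=\min\{A,L\|w-w'\|\}$. Since $\|e_i(w)-e_i(w')\|\le2\mathsf d(w,w')$, the seminorm property and Lemma 6 give
$$\|Y_w-Y_{w'}\|_{\psi_2}\le C\sqrt n\,\mathsf d(w,w'),\qquad|Y_w-Y_{w'}|\le2n\,\mathsf d(w,w').$$

The diameter is at most $A\min\{1,4\nu\}$, and $\mathcal N(t)\le(1+4\nu A/t)^d$. The entropy integral is therefore $O(A\min\{1,\nu\}\sqrt H)$. Taking the better of Dudley's inequality and the deterministic bound, we obtain, with probability at least $1-2e^{-s^2}$,
$$\sup_{\|w-\bar w\|\le R_0}Y_w\le Y_{\bar w}+CA\big(\Psi+s\min\{1,\nu\}\sqrt n\big).$$

Lemma 6 bounds $Y_{\bar w}$, and $\min\{1,\nu\}\sqrt n=O(\Psi)$. Take $s=C\sqrt{\log(2r/p)}$ and a union bound over the at most $r$ selections. In cases (a) and (b), with probability at least $1-p$, every selected order satisfies
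$$\sup_{\|w-\bar w\|\le R_0}G_\sigma(e(w))\le\Gamma.\tag{9}$$
In case (c), take $s$ to be a large constant. A balanced order satisfies (9) with positive probability at each anchor, so the rule can always select an order that does.

Assume (9), and follow the algorithm until an epoch starts at an $\epsilon$-stationary point. Until then, Lemma 5 applies to every epoch that starts within $R_0$ of its anchor. Each departure from an anchor's ball therefore lowers $f$ by more than $\epsilon R_0/2=\Delta/r$. There can be at most $r-1$ departures, so each one triggers a new order and every epoch starts inside its ball.

Each of these epochs lowers $f$ by at least $\alpha n\epsilon^2/4$. The total number of steps is thus at most
$$\frac{4\Delta}{\alpha\epsilon^2}=\frac{16L\Delta}{\epsilon^2}\max\Big\{n,\frac\Gamma\epsilon\Big\}.\qquad\square$$
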